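\documentclass[a4paper,11pt]{article}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\val}{\mathrm{val}}

\title{Risk-Averse Control of Parity Markov Decision Processes:\\ A Short Proof by Greedy Layering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that runs forever and can fail at any time may violate its specification almost surely under every controller. For such systems, Ehlers, Moarref, and Topcu proposed to rate a policy by the probability with which it gets from each goal to the next one. Their main result is that in a finite Markov decision process (MDP) with a parity objective, the best rating is attained by a finite-state policy, which can be computed with an exact solver for reachability MDPs.

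In this paper, we give a simpler proof of that result. It replaces a two-parameter induction, two nested fixpoints, and a search over probability thresholds by one greedy partition of the state space. The key observation is that every risk-averse policy has a history after which a single goal color suffices to describe its behavior outside a given set of states. For an MDP with $n$ states, the proof yields one deterministic policy with at most $2n$ memory values that is optimal from all initial states.
\end{abstract}

\section{Introduction}

Long-term control tasks are conveniently written as $\omega$-regular specifications, and a controller for a probabilistic system is usually judged by the probability that it meets them. This number can be uninformative. A robot that has to carry parcels through a narrow door forever, and that may get stuck on every passage, will get stuck with probability $1$. A careful driver and a reckless one then receive the same score.

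Ehlers, Moarref, and Topcu~\cite{EMT} separate the two by letting the policy announce \emph{goals}. The announcements are constrained so that a trace with infinitely many goals satisfies the specification. A policy is \emph{$p$-risk-averse} if, at the start and after each goal, another goal follows with probability at least $p$. They show that in a finite parity MDP, one can decide whether such a policy exists, that finite memory suffices, and that the best $p$ is attained and can be found from exact reachability values.

Their argument has three stages. For fixed $p$, it characterizes winning states by a lexicographic induction on two parameters: the current goal color and the number of times that this color may still decrease. It then evaluates the characterization by nested fixpoints. Finally, it reruns a modified procedure for increasing values of $p$, which needs a termination argument of its own.

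In this paper, we prove the result without any of these stages. We work with \emph{blocks}. A block is a set of states with one goal color, from which a policy tries either to reach a goal in the same set or to escape to a goal among the states treated earlier. Every $p$-risk-averse policy that starts in an untreated state contains a block in which this works with probability at least $p$ (Lemma~\ref{lem:extract}). Conversely, blocks can be composed to a policy that is as good as the weakest block it uses (Lemma~\ref{lem:compose}). Hence, always taking the strongest available block is optimal, and $p$ never has to be guessed. The only outside result that we use is the textbook solution of reachability MDPs. The same two lemmas also justify the fixpoint procedure of~\cite{EMT}, with the small corrections given in Section~\ref{sec:fixpoint}.

\section{Related Work}

MDP control under temporal logic constraints has been studied with many optimization criteria. Ding et al.~\cite{Ding} and Svore\v{n}ov\'a et al.~\cite{Svorenova} optimize long-run costs subject to such constraints. Guo and Zavlanos~\cite{Guo} also treat tasks that cannot be satisfied, and reduce the frequency of violations. In the obligation games of Chatterjee and Piterman~\cite{CP}, probability thresholds have to be met anew at certain configurations. There, these configurations are part of the input, whereas here the policy selects them.

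The closest work is~\cite{EMT}, and we know of no other proof of its main result. Besides the problem, we take two ideas from it. One is to concatenate optimal reachability policies. The other is to record in a single bit whether a large odd color has been seen, which is suggested there without proof as a speed-up~\cite[Remark~1]{EMT}.

Our other tools are known from different areas. The choice of a history in Lemma~\ref{lem:extract} follows the locking-sequence argument of Blum and Blum~\cite{BB} from inductive inference. Growing the set of treated states by the strongest extension is analogous to the greedy computation of maximum-capacity paths~\cite{Pollack}. Lemma~\ref{lem:peel} is the smallest-last rule of Matula and Beck~\cite{MB}, which Eppstein~\cite{Eppstein} formulates for general monotone bottleneck problems. We prove the instances that we need.

\section{Preliminaries}

\paragraph{Parity MDPs}
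A \emph{parity MDP} $\mathcal{M}=(S,A,P,C)$ has a finite set $S$ of $n$ states, a finite set $A$ of actions, and a coloring $C:S\to\NN$. Every state $s$ has at least one allowed action, and for each allowed action $a$, the successor state is drawn from the distribution $P(s,a)$. An infinite trace is accepting if the largest color that it visits infinitely often is even. An MDP with an $\omega$-regular specification is brought into this form by a product with a deterministic parity automaton. We let $\cmax$ be the least even upper bound on the colors and put $K=\{0,2,\ldots,\cmax\}$.

\paragraph{Policies}
A \emph{history} is a nonempty finite sequence $t$ of states, and $C(t)$ is the color of its last state. A \emph{policy} $f$ maps every history to a distribution over the actions allowed in its last state. For every history $t$, following $f$ after $t$ defines a probability measure on the continuations of $t$. A \emph{finite-state} policy keeps one of finitely many memory values, initializes it from the first state, and updates it whenever a state is entered. Its choice depends only on the memory and the current state. A \emph{positional} policy uses the current state alone.

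\paragraph{Reachability MDPs}
In a finite MDP with a target state, the \emph{value} of a state is the supremum, over all policies, of the probability of reaching the target from it. One deterministic positional policy attains the values of all states. If the transition probabilities are rational, the values and such a policy can be computed exactly in polynomial time~\cite[Section~10.6]{BK}. By \emph{solving} a reachability MDP we mean obtaining the exact values and such a policy.

\section{Problem Definition}

\begin{definition}[{\cite[Definition~2]{EMT}}]
\label{def:ra}
Let $p\in[0,1]$. A policy $f$ is \emph{$p$-risk-averse from $s\in S$} if the histories $t$ that start in $s$ can be given even labels $l(t)\in\NN$, and some of them can be marked as \emph{goals}, such that:
\begin{itemize}
\item[(R1)] For some $k\in\NN$, the label decreases at most $k$ times along every infinite sequence of states that starts in $s$.
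\item[(R2)] If $t$ is a goal, then $C(t)$ is even and $C(t)\ge l(t)$.
\item[(R3)] If $C(t)$ is odd, then $C(t)<l(t)$.
\item[(R4)] If $t$ is a \emph{checkpoint}, i.e., a goal or the one-state history $s$, then following $f$ after $t$ leads to a strictly longer goal with probability at least $p$.
\end{itemize}
\end{definition}

The label $l(t)$ is called the \emph{goal color}. In~\cite{EMT}, sequences that do not start in $s$ are labeled as well. This makes no difference, as they can be labeled $\cmax$ and left unmarked. Also, the definition is stated there for deterministic policies. We allow randomization but construct a deterministic optimal policy, so both versions are covered.

\begin{definition}[{Optimal synthesis, \cite[Definition~3]{EMT}}]
Let $\val(s)$ be the supremum of all $p$ for which some policy is $p$-risk-averse from $s$. The synthesis problem asks for $\val(s)$ and for a policy that is $\val(s)$-risk-averse from $s$.
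\end{definition}

\begin{example}[{\cite[Example~2]{EMT}}]
\label{ex:hub}
Take states $s_0,q_1,q_2,q_3$ of color $0$, a hub $z$ of color $3$, an absorbing state $g$ of color $2$, and an absorbing sink of color $1$. The only action of $s_0,q_1,q_2,q_3$ leads to $z$ with probability $0.6$, $0.7$, $0.8$, $0.9$, respectively. The four actions of $z$ lead to $q_1,q_2,q_3,g$ with probability $0.9$, $0.8$, $0.7$, $0.6$, respectively. All remaining probability goes to the sink.

Heading straight for $g$ is $0.36$-risk-averse from $s_0$. Collecting the goals $q_1,q_2,q_3,g$ in this order is $0.54$-risk-averse, but requires a different action on each visit to the hub.
\end{example}

\section{Computing Risk-Averse Policies}

We prove the main result of~\cite{EMT} in the following form, which adds explicit bounds.

\begin{theorem}
\label{thm:main}
Every parity MDP with $n$ states has a deterministic policy with at most $2n$ memory values that is $\val(s)$-risk-averse from every state $s$. This policy and all numbers $\val(s)$ can be computed by solving at most $|K|\cdot n(n+1)/2$ reachability MDPs with $2n+1$ states each. For rational transition probabilities, this takes time polynomial in $\cmax$ and the size of the MDP.
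\end{theorem}

The theorem also settles the problem for a given threshold $p$. A $p$-risk-averse policy from $s$ exists if and only if $p\le\val(s)$, and in that case the policy of the theorem is one.

\subsection{$p$-risk-averse policies and blocks}

We first describe the task that a policy faces between two goals. In the following definition, $X$ stands for the states that have already been treated.

\begin{definition}
\label{def:block}
A \emph{block over $X\subseteq S$} is a triple $B=(X,Y,c)$ with $\emptyset\ne Y\subseteq S\setminus X$ and $c\in K$. A history $s_0s_1\ldots s_j$ with $j\ge1$ is a \emph{success} for $B$ if $C(s_j)$ is even and
\begin{itemize}
\item[(a)] $s_j\in X$, or
\item[(b)] $s_j\in Y$, $C(s_j)\ge c$, and none of $s_1,\ldots,s_j$ has an odd color greater than $c$.
\end{itemize}
Let $v_B(s)$ be the supremum, over all policies, of the probability that the trace from $s$ has a prefix that is a success. The \emph{strength} of $B$ is $w(B)=\min_{y\in Y}v_B(y)$.
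\end{definition}

Computing $v_B$ is a reachability problem. Extend the states of $\mathcal{M}$ by a bit $b$, which is set to $1$ on entering a state of odd color greater than $c$ and is otherwise unchanged. Redirect a step from $(q,b)$ into $q'$ to a new absorbing target if $C(q')$ is even and either (a)~$q'\in X$, or (b)~$q'\in Y$, $C(q')\ge c$, and $b=0$. The resulting MDP $\mathcal{M}_B$ has $2n+1$ states, and $v_B(s)$ is the value of $(s,0)$. Let $\sigma_B$ be an optimal deterministic positional policy of $\mathcal{M}_B$.

The first lemma turns a policy into a block. It makes no assumption on how $X$ was obtained, which is why no induction is needed.

\begin{lemma}
\label{lem:extract}
Let $X\subseteq S$. If some policy $f$ is $p$-risk-averse from a state $s\notin X$, then there is a block over $X$ of strength at least $p$.
\end{lemma}

\begin{proof}
Replacing $l$ by $\min(l,\cmax)$ preserves (R1)--(R4), so we may assume that all labels lie in $K$. Call a checkpoint \emph{open} if it ends outside $X$. The history $s$ is open.

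There is an open checkpoint $t$ such that $l$ is constant on the way from $t$ to any open checkpoint that extends $t$, endpoints included. Otherwise, starting from $s$, we could pass forever from one open checkpoint to a longer one, with a change of $l$ on the way each time. Along the resulting infinite sequence, $l$ would change infinitely often. As $K$ is finite, it would decrease infinitely often, contradicting (R1).

Let $U$ be the set of open checkpoints that extend $t$, including $t$ itself. Let $Y$ be the set of their last states, let $c=l(t)$, and let $B=(X,Y,c)$. Take any $y\in Y$ and a history $u\in U$ that ends in $y$. By (R4), following $f$ after $u$ leads with probability at least $p$ to a goal $u'=u\,s_1\ldots s_j$ with $j\ge1$.

For every such goal, $y\,s_1\ldots s_j$ is a success. Indeed, $C(s_j)$ is even by (R2), and if $s_j\in X$, then (a) holds. Otherwise $u'\in U$, so $s_j\in Y$ and $l$ equals $c$ all the way from $t$ to $u'$. Then (R2) gives $C(s_j)\ge c$ and (R3) excludes odd colors greater than $c$, so (b) holds. Thus the policy that behaves from $y$ as $f$ does after $u$ shows that $v_B(y)\ge p$.
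\end{proof}

The second lemma turns blocks into a policy. A \emph{layering} is a sequence of blocks $B_i=(X_i,Y_i,c_i)$, $1\le i\le m$, such that $Y_1,\ldots,Y_m$ partition $S$ and $X_i=Y_1\cup\dots\cup Y_{i-1}$. For a layering, we write
\[
p_r=\min\{w(B_1),\ldots,w(B_r)\}.
\]

\begin{lemma}
\label{lem:compose}
For every layering with $m$ blocks, there is a deterministic policy with $2m$ memory values that, for all $r$, is $p_r$-risk-averse from every $s\in Y_r$.
\end{lemma}

\begin{proof}
The memory is a pair $(i,b)$ of a block index and a bit. Its initial value in $s\in Y_r$ is $(r,0)$. In state $q$, the policy plays $\sigma_{B_i}(q,b)$ and updates $b$ as $\mathcal{M}_{B_i}$ does. If the step into the next state $q'$ meets the condition for being redirected in $\mathcal{M}_{B_i}$, we mark the new history as a goal and set the memory to $(j,0)$, where $q'\in Y_j$.

In case (a) we have $j<i$, and we call the step a \emph{descent}. In case (b) the memory was $(i,0)$ and stays so. Hence every step other than a descent keeps $i$ and does not lower $b$, and every sequence of states from $s$ has at most $r-1$ descents. If $(i,b)$ is the memory after the history $t$, we put
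\[
l(t)=\begin{cases}
0 & \text{if the last step of $t$ is a descent,}\\
\cmax & \text{if $t=s$ or $b=1$,}\\
c_i & \text{otherwise.}
\end{cases}
\]

(R1) Since $0\le c_i\le\cmax$, the label can decrease only in the first step or in a descent. So $k=r$ works.

(R2) A goal $t$ has an even color. Its label is $0$ in case (a) and $c_i\le C(t)$ in case (b).

(R3) Let $C(t)$ be odd, so that $t$ is not a goal. If $t=s$ or $b=1$, then $l(t)=\cmax>C(t)$. Otherwise, entering the last state of $t$ did not set the bit, so $C(t)<c_i=l(t)$.

(R4) At a checkpoint, the memory is $(i,0)$ for some $i\le r$, and the current state $q$ lies in $Y_i$. The policy follows $\sigma_{B_i}$ until the next goal, which it therefore reaches with probability $v_{B_i}(q)\ge w(B_i)\ge p_r$.
\end{proof}

\subsection{Maximally risk-averse policies}

The two lemmas suggest building a layering from blocks that are as strong as possible. Such blocks can be found without trying all sets $Y$.

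\begin{lemma}
\label{lem:peel}
Fix $X\subsetneq S$ and $c\in K$. Start with $Y=S\setminus X$, and repeatedly delete a state $y\in Y$ that minimizes $v_{(X,Y,c)}(y)$, until $Y$ is empty. One of the sets encountered maximizes $w(X,Y,c)$ over all nonempty $Y\subseteq S\setminus X$.
\end{lemma}

\begin{proof}
Let $Y^*$ be a maximizer, let $y$ be the first of its states to be deleted, and let $Y\supseteq Y^*$ be the set from which it is deleted. Every success for $(X,Y^*,c)$ is a success for $(X,Y,c)$, so
\[
w(X,Y,c)=v_{(X,Y,c)}(y)\ge v_{(X,Y^*,c)}(y)\ge w(X,Y^*,c).\qedhere
\]
\end{proof}

\begin{algorithm}
\begin{algorithmic}[1]
\Function{GreedyLayering}{$\mathcal{M}$}
\State $X\gets\emptyset$, $m\gets0$
\While{$X\ne S$}
\State $m\gets m+1$
\State $B_m=(X,Y_m,c_m)\gets$ a strongest block over $X$ \Comment{Lemma~\ref{lem:peel}, once for each $c\in K$}
\State $X\gets X\cup Y_m$
\EndWhile
\State \Return $B_1,\ldots,B_m$
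\EndFunction
\end{algorithmic}
\caption{Computing a layering whose policy is optimal from every state.}
\label{alg:greedy}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every round of Algorithm~\ref{alg:greedy} enlarges $X$, so it returns a layering with $m\le n$ blocks. Let $s\in Y_r$. The policy of Lemma~\ref{lem:compose} is $p_r$-risk-averse from $s$.

Conversely, suppose that some policy is $p$-risk-averse from $s$. For each $i\le r$ we have $s\notin X_i$, so Lemma~\ref{lem:extract} gives a block over $X_i$ of strength at least $p$. As $B_i$ is a strongest one, $w(B_i)\ge p$. Hence $p\le p_r$, and therefore
\begin{equation}
\label{eq:val}
\val(s)=p_r\qquad\text{for all } s\in Y_r.
\end{equation}
Round $i$ solves $|K|\cdot(n-|X_i|)$ reachability MDPs, among them $\mathcal{M}_{B_i}$. The sizes $|X_i|$ are distinct, so the total is at most $|K|\cdot n(n+1)/2$. The transition probabilities of each of these MDPs are sums of those of $\mathcal{M}$, which gives the time bound.
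\end{proof}

\begin{remark}
Lemma~\ref{lem:extract} only uses that the label decreases finitely often along each sequence, while Lemma~\ref{lem:compose} gives $k\le n$. So $\val$ stays the same if we drop the uniform bound in (R1), and also if we insist on $k=n$.
\end{remark}

\subsection{The fixpoint procedure}
\label{sec:fixpoint}

The proof of the theorem is complete. We add that it also accounts for the fixed-threshold procedure of~\cite[Algorithm~1]{EMT}, which we restate.

Fix $p$. The procedure keeps a set $X$ that is initially empty. In one round, it computes for $c=\cmax,\ldots,2,0$ the greatest fixpoint $Z_c$ of a monotone map $\Phi_c$ on the subsets of $S$. It then replaces $X$ by $\bigcup_c Z_c$, and it stops when $X$ does not change. The set $\Phi_c(Y)$ consists of the states from which some policy, with probability at least $p$, produces a history $s_0\ldots s_j$ with $j\ge1$ and $C(s_j)$ even that satisfies (a) or (b) of Definition~\ref{def:block}, or
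\begin{itemize}
\item[(c)] $e>c$, $s_j\in Z_e$, and $C(s_j)\ge e$, where $e$ is the least element of $K$ above all odd colors of $s_1,\ldots,s_j$.
\end{itemize}
The one-bit variant of~\cite[Remark~1]{EMT} omits (c).

This statement corrects three details of the construction printed in~\cite[Lemma~2]{EMT}: the recorded odd color is rounded up to an even number, a target counts only after at least one step, and the lower bound on the color applies to every target outside $X$. Moreover, \cite{EMT} writes $Z_0$ in place of the union. With (c), the two agree. Every history that counts for $\Phi_{c+2}(Z_{c+2})$ then counts for $\Phi_c(Z_{c+2})$, so $Z_{c+2}\subseteq\Phi_c(Z_{c+2})$ and hence $Z_{c+2}\subseteq Z_c$. Without (c), the union has to be taken.

\begin{corollary}
With or without \textup{(c)}, the procedure as stated above terminates with $X$ equal to $W=\{s\in S\mid\val(s)\ge p\}$.
\end{corollary}

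\begin{proof}
The sets $Z_c$ depend monotonically on $X$, so $X$ only grows and the procedure terminates.

Suppose that some computed set is not contained in $W$, and let $Z_c$ be the first one. Every history that counts for $\Phi_c(Z_c)$ is then a success for the block $(W,Z_c\setminus W,c)$, which therefore has strength at least $p$. But by~\eqref{eq:val}, $W=X_i$ for the first block $B_i$ of Algorithm~\ref{alg:greedy} with $w(B_i)<p$, and $B_i$ is a strongest block over $X_i$. This contradiction shows that $X\subseteq W$ throughout.

As long as $X\ne W$, Lemma~\ref{lem:extract} gives a block $(X,Y,c)$ of strength at least $p$. Then $Y\subseteq\Phi_c(Y)$, so $Y\subseteq Z_c$, and the round enlarges $X$.
\end{proof}

\section{Worked Example}

We run Algorithm~\ref{alg:greedy} by hand on Example~\ref{ex:hub}. The block $(\emptyset,\{g\},0)$ has strength $1$ and comes first. From a state $q$ of color $0$, the first step enters the sink or the hub, and no even color exceeds that of the hub. So only successes of type (a) are possible from $q$. Thus $v_B(q)$ is the probability of the step to $z$, multiplied by the best probability of getting from $z$ to an even-colored state of $X$. This gives the following layering, with $c_i=0$ throughout.
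\[
\begin{array}{c|ccccccc}
i & 1&2&3&4&5&6&7\\ \hline
Y_i & \{g\}&\{z\}&\{q_3\}&\{q_2\}&\{q_1\}&\{s_0\}&\{\text{sink}\}\\
w(B_i) & 1&0.6&0.9\cdot0.6&0.8\cdot0.7&0.7\cdot0.8&0.6\cdot0.9&0\\
p_i & 1&0.6&0.54&0.54&0.54&0.54&0
\end{array}
\]
From $s_0$, the policy of Lemma~\ref{lem:compose} aims at $q_1$, $q_2$, $q_3$, and $g$ in turn, and its block index tells it what to do at the hub. This is the second policy of Example~\ref{ex:hub}, and~\eqref{eq:val} shows that its level $0.54$ is optimal.

\section{Conclusion}

We have derived optimal risk-averse control of finite parity MDPs from two facts: policies contain blocks, and blocks compose to policies. Attainment of the optimum, sufficiency of finite memory, and exact computability all follow from one greedy layering.

The proof of Lemma~\ref{lem:extract} uses little about probabilities, namely that a policy can be restarted from any of its histories and that larger events are at least as likely. This makes it a natural starting point for the extension to stochastic two-player games proposed in~\cite{EMT}, which we have not treated here.

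\end{document}
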